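# A Direct Analysis of Sparse Influential Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream Influence Maximization (SIM) asks for $k$ users of largest joint influence over the latest $N$ actions of a social stream. Wang, Fan, Li and Tan showed that their Sparse Influential Checkpoints (SIC) framework turns an $\varepsilon$-approximate append-only oracle into an $\frac{\varepsilon(1-\beta)}{2}$-approximation for SIM with $O(\frac{\log N}{\beta})$ checkpoints. We prove both bounds for their algorithm without auxiliary lemmas. The ratio follows from one inequality about the part of the window that the answering checkpoint has missed. This inequality replaces the smoothness lemma and the description of neighboring checkpoints used in earlier analyses. The size bound follows by examining only the rounds in which nothing is deleted, which also closes a gap in the original count.

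## 1. Introduction

Influence maximization selects a few users through whom information spreads widely [7]. Because influence changes quickly, Wang et al. [10] study the problem over a sliding window. Their SIC framework starts a copy of an append-only algorithm, called a *checkpoint*, at every action. It discards checkpoints whose values are close to those of their neighbors, and answers queries from the oldest checkpoint inside the window. Their main result bounds the quality of this answer and the number of checkpoints [10, Theorems 3 and 5].

Existing analyses of such schemes compare the answering checkpoint with an older one. Both keep reading the stream, so values that were close at a deletion can drift apart. These analyses therefore have two stages. One finds a past time at which the values were close, treating checkpoints with no deletion between them separately. The other, a smoothness lemma, bounds the drift since that time.

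We instead compare the answering checkpoint with *the actions of the window that precede it*. New arrivals do not change the value of those actions, so there is no drift to bound.

Our contributions are the following.

- We derive the approximation ratio from one invariant about one checkpoint and one fixed seed set. (Section 5.2, Theorem 1)
- We bound the number of checkpoints without analyzing what a pruning sweep leaves behind. (Section 5.2, Theorem 3)
- We show that the property of the sweep used for the count in [10] can fail, although the bound itself is true. (Appendix A)

## 2. Related Work

### 2.1 Function Estimation on Sliding Windows

Datar et al. [5] introduced exponential histograms, which keep the bucket at the window boundary small relative to the later buckets. Our invariant is in the same spirit. Pruning overlapping runs by their values is the smooth histogram technique of Braverman and Ostrovsky [3], as is counting the runs by the geometric decay of those values. Krauthgamer and Reitblat [8] extended the technique to subadditive functions. The two-stage analysis remains in use in later work [9, 11].

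### 2.2 Submodular Optimization on Sliding Windows

**Analysis of SIC.** The proof in [10] rests on three lemmas. They give subadditivity of the optimum, a smoothness inequality on four timestamps, and a three-condition description of neighboring checkpoints proved by a three-case induction.

**Closest earlier proof.** The simplest analysis we know is that of Chen, Nguyen and Zhang [4], who treat element streams with a different pruning rule. They first prove a lemma about three concatenated streams and three optimal solutions. They then distinguish whether a run starts exactly at the window boundary. If none does, they reconstruct the last relevant pruning time and a run alive at that time, in order to apply the lemma. Their count uses a property of the list after pruning.

Our proof of the ratio uses the same elementary facts as theirs, including the split of an optimal solution at the start of the answering run. It also yields their constant, after a change of parameter. The gain is in the structure: the three-stream lemma, the auxiliary optima, the boundary case, the reconstruction of a past state, and the post-pruning property are all unnecessary.

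**Other algorithms.** Epasto et al. [6] use the two-stage analysis to approach ratio $1/3$ for a particular threshold algorithm on element streams. Borassi et al. [2] give a different framework for subadditive objectives that bypasses histograms. Neither paper analyzes SIC.

## 3. Problem Statement

Let $a_1,a_2,\ldots$ be a stream of actions over a finite user set $U$. Action $a_i$ is performed by a user $v_i$. Let $R_i$ consist of $v_i$ and all users whose actions triggered $a_i$, directly or indirectly. Fix a nonnegative monotone submodular function $f$ on subsets of $U$.

**Definition 1.** For a set of times $J$ and a set of users $S$, the *influence set* and the *influence value* are
$$I_J(S)=\{v_i : i\in J,\ R_i\cap S\neq\emptyset\},\qquad f_J(S)=f(I_J(S)).$$

We have $I_{J\cup J'}(S)=I_J(S)\cup I_{J'}(S)$ and $f(A)\le f(A\cup B)\le f(A)+f(B)$. Hence
$$f_J(S)\ \le\ f_{J\cup J'}(S)\ \le\ f_J(S)+f_{J'}(S). \tag{1}$$

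**Definition 2.** The *window* at time $t$ is the integer interval $W_t=[w,t]$, where $w=\max(1,t-N+1)$. A *seed set* is a set of at most $k$ users. SIM asks for a seed set $S$ maximizing $f_{W_t}(S)$. The maximum is denoted by $\mathsf{OPT}_t$.

Let $\rho$ be the ratio of the largest to the smallest positive value of $f$ on sets of at most $N$ users, with $\rho=1$ if there is no positive value. The main text of [10] takes $f$ to be the cardinality function, for which $\rho\le N$.

## 4. Influential Checkpoints

### 4.1 Checkpoint Oracle

We name each checkpoint by its starting time. After reading $a_p,\ldots,a_r$, checkpoint $p$ holds a seed set $S_p$ with value $\Lambda[p]=f_{[p,r]}(S_p)$. The assumptions on an $\varepsilon$-approximate oracle are those of [10]:

- **Approximation.** $\Lambda[p]\ge\varepsilon f_{[p,r]}(S)$ for every seed set $S$.
- **Monotonicity.** $\Lambda[p]$ does not decrease when an action is read.

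By (1), monotonicity can always be enforced by keeping the previous seed set whenever it is better than the new one.

### 4.2 SieveStreaming as an Oracle

This subsection is needed only for Theorem 2. Let $F$ be monotone and submodular with $F(\emptyset)=0$, and let $0<\beta<\frac12$. SieveStreaming [1] reads elements one at a time and maintains a set of at most $k$ of them. Its $F$-value is at least $\frac12-\beta$ times that of any set of at most $k$ elements read so far.

We apply it through the set-stream mapping of [10]. On action $a_r$, checkpoint $p$ feeds it the set $I_{[p,r]}(\{u\})$, labeled by $u$, for each $u\in R_r$. The objective is $F(\mathcal X)=f(\bigcup\mathcal X)-f(\emptyset)$, which is monotone and submodular.

Every user's current influence set, if nonempty, has been fed. Every set fed is contained in the current influence set of its label. Since adding back $f(\emptyset)\ge0$ only improves the ratio, the labels of the selected sets form a $(\frac12-\beta)$-approximate seed set. Monotonicity is enforced as above.

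## 5. Sparse Influential Checkpoints

### 5.1 The SIC Framework

Fix $\beta\in(0,1)$. The checkpoints form a list ordered by starting time. A checkpoint is *expired* if it starts before the current window. The following is Algorithm 2 of [10] in our notation.

> **SIC maintenance, round $t$**
>
> 1. Create checkpoint $t$ and feed $a_t$ to all checkpoints.
> 2. Visit the remaining checkpoints $p$ from oldest to newest. While $p$ is followed by two checkpoints $q<q'$, the next two in the list, with
> $$\min(\Lambda[q],\Lambda[q'])\ge(1-\beta)\Lambda[p],$$
> delete $q$.
> 3. If two checkpoints are expired, delete the older one.
>
> **Query.** Return the seed set of the oldest unexpired checkpoint, written $\Lambda_t[x_1]$ in [10].

At most one checkpoint expires per round, so each round ends with at most one expired checkpoint.

### 5.2 Theoretical Analysis

**Theorem 1.** *With an $\varepsilon$-approximate oracle, the seed set $S$ returned by SIC at any time $t$ satisfies*
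$$f_{W_t}(S)\ \ge\ \frac{\varepsilon(1-\beta)}{2-\beta}\,\mathsf{OPT}_t\ \ge\ \frac{\varepsilon(1-\beta)}{2}\,\mathsf{OPT}_t .$$

*Proof.* Fix an optimal seed set $S^*$ for $W_t=[w,t]$, and write $\varphi(J)=f_J(S^*)$. By (1) and the oracle's guarantee,
$$\Lambda[p]\ge\varepsilon\,\varphi(J)\quad\text{whenever checkpoint $p$ has read all actions with times in $J$.} \tag{2}$$

From round $w$ through round $t$, let $q$ point to the oldest checkpoint that starts at or after $w$. We claim that throughout,
$$\Lambda[q]\ \ge\ \varepsilon(1-\beta)\,\varphi([w,q)). \tag{3}$$

Initially $q=w$ and the interval is empty, so (2) gives (3). Reading an action preserves (3), because the left side cannot decrease and the right side does not change. The pointer moves only when Step 2 deletes $q$, since $q$ does not expire by round $t$. It then moves to the successor $q'$. The predecessor $p$ starts before $w$ and has therefore read all of $[w,q')$. The deletion test and (2) give
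$$\Lambda[q']\ \ge\ (1-\beta)\Lambda[p]\ \ge\ \varepsilon(1-\beta)\,\varphi([w,q')),$$
which is (3) for $q'$.

At time $t$, SIC returns $S_q$, and $f_{W_t}(S_q)\ge\Lambda[q]$ by (1). Finally, (1), (3) and (2) give
$$\mathsf{OPT}_t\ \le\ \varphi([w,q))+\varphi([q,t])\ \le\ \frac{\Lambda[q]}{\varepsilon(1-\beta)}+\frac{\Lambda[q]}{\varepsilon}\ =\ \frac{2-\beta}{\varepsilon(1-\beta)}\,\Lambda[q]. \qquad\blacksquare$$

**Theorem 2.** *For $\beta<\frac12$, SIC with SieveStreaming as its oracle is $(\frac14-\beta)$-approximate.*

*Proof.* By Section 4.2, Theorem 1 applies with $\varepsilon=\frac12-\beta$, and $\frac12(\frac12-\beta)(1-\beta)\ge\frac14-\beta$. $\blacksquare$

**Theorem 3.** *Every round ends with at most $\frac{2\ln\rho}{\beta}+5$ checkpoints. In particular, SIC keeps $O(\frac{\log N}{\beta})$ checkpoints for the cardinality function, and whenever $\rho$ is polynomial in $N$.*

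*Proof.* A round creates only one checkpoint, so the list grows only in rounds that delete nothing. It suffices to consider such a round.

Every test in Step 2 has then failed. Thus, from any checkpoint $p$ with two successors, we can jump one or two places forward to a value below $(1-\beta)\Lambda[p]$. Start at the oldest unexpired checkpoint and jump until fewer than two successors remain. Let $h$ be the number of jumps.

If $h\ge1$, the value before the last jump is positive and at most $(1-\beta)^{h-1}$ times the starting value. Both are values of $f$ on sets of at most $N$ users, so
$$1/\rho\ \le\ (1-\beta)^{h-1}\ \le\ e^{-\beta(h-1)}.$$
Hence $h\le1+\frac{\ln\rho}{\beta}$. The walk spans at most $2h+1$ checkpoints, with at most one before it and one after it. The list therefore has at most $2h+3\le\frac{2\ln\rho}{\beta}+5$ checkpoints. $\blacksquare$

Theorems 1–3 contain Theorems 3–5 of [10]. Each action costs one oracle update per checkpoint, so the bound on update time in [10] follows as well.

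### 5.3 Multiple Window Shifts

Suppose each round reads $L\le N$ actions. Create one checkpoint per round, at the position of the batch where a window will begin. This is the first position when $L$ divides $N$. Theorem 1 needs a checkpoint to have been created at $w$, and Theorem 3 needs at most one creation and one expiry per round. Both proofs therefore apply unchanged to the full windows ending at batch boundaries.

## 6. Conclusion

We proved the guarantees of SIC from two observations. The value of the missed part of a window does not change when actions arrive, so it needs to be checked only at a deletion. The list cannot grow in a round with a deletion, so its length needs to be checked only in the other rounds. Submodularity enters these two arguments only through (1), so Theorems 1 and 3 hold for every nonnegative monotone subadditive $f$.

## Appendix A. Discussion

The proofs above do not depend on these remarks.

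**The list after a sweep.** The count in [10] asserts that, after every round, one of the next two values after $\Lambda[p]$ is below $(1-\beta)\Lambda[p]$. This can fail, because approximate values need not be sorted by starting time.

Take the cardinality function, $k=N=6$, $\beta=0.4$, and six original posts by distinct users. The optimum on $[p,t]$ is $t-p+1$, and every smaller positive integer is the value of some seed set. Let the oracle be exact in rounds 1–4 and report the values below afterwards. It is monotone and $\frac12$-approximate, and nothing is deleted before round 6.

| Checkpoint | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Round 4 | 4 | 3 | 2 | 1 | | |
| Round 5 | 4 | 3 | 2 | 1 | 1 | |
| Round 6, before Step 2 | 4 | 3 | 2 | 3 | 1 | 1 |
| Round 6, after Step 2 | 4 | 3 | deleted | 3 | 1 | 1 |

In round 6, the test fails at checkpoint 1 and then succeeds once at checkpoint 2. Both successors of checkpoint 1 now have value $3>0.6\cdot4$. Our proof of Theorem 3 never examines such a round.

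**Dependence on $\rho$.** For arbitrary $f$, one cannot replace $\rho$ by $N$ in Theorem 3. Take $k=1$ and $N$ original posts by distinct users. Give $v_i$ weight $\gamma^i$ with $0<\gamma<1-\beta$, and let $f$ be total weight. An exact oracle has $\Lambda[p]=\gamma^p$, so all $N$ checkpoints survive.

**Other pruning schedules.** Both bounds hold for any schedule that makes only deletions allowed by the test in Step 2, and makes at least one in each round where one is allowed. One such deletion per round is therefore enough. The pseudocode of [10] can also be read as leaving the newly created checkpoint out of the test. Under that reading, Theorem 1 is unchanged and the bound in Theorem 3 increases by one.
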